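# Why the Last Round Suffices: A Short Proof of the Finite-Sample Guarantee for Self-Rewarding Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-rewarding language models retrain on their own responses, scored by their own log-probabilities. Fu et al. (2026) bound the probability that, after $T$ rounds, such a model is still unsure of its most likely response. Their proof combines a one-step regression analysis with a contraction argument across rounds. We give a one-page proof that examines only the last round and rests on a union bound and the Cauchy–Schwarz inequality. When the training loss has a unique minimizer, we obtain their bound as stated, with no logarithmic factor and no initialization term. When it has several, we obtain the bound under conditions that the original proof uses but its statement omits. Two examples show that these conditions cannot be dropped. The argument also extends to linear softmax models.

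## 1. Introduction

A language model can be trained without human feedback by letting it score its own responses (Yuan et al., 2024). The simplest score is the log-probability that the model gives to a response. Training on this score should concentrate the model on its most likely response, an effect called sharpening (Huang et al., 2025).

Fu et al. (2026, Theorem 5.3) quantify this effect for $T$ rounds of $n$ samples each. Their proof first converts the failure probability into a reward gap. It bounds that gap using truncation, fourth moments and Bernstein's inequality. It then integrates the resulting tail bound into a recursion for a condition number and shows that the recursion contracts.

None of these steps is needed. The training labels are noiseless, so it is enough to ask whether a model fits a pair of responses exactly, without measuring the size of its error. Our contributions are the following.

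- **A Direct Proof of the Guarantee.** We prove an explicit bound from the last round alone (Theorem 5.1). The bound of Fu et al. follows with its initialization term deleted (Corollary 5.2).
- **The Hypotheses That Ties Require.** If the update may return any minimizer and only realizability is assumed, the original statement is false (Proposition 4.1). We handle ties under conditions already used in the original proof.
- **Extension to Linear Softmax Models.** Counting dimensions in place of the union bound gives a statistical error of order $\sqrt{d/n}$ (Theorem 6.2).

## 2. Related Work

We first discuss analyses of self-reward, then the role of coverage, and finally the classical tools we borrow.

**Guarantees for Self-Rewarding.** The closest works are Fu et al. (2026), whose theorem we reprove, and Huang et al. (2025, Theorem 4.2), whose single-round analysis they extend. Both study a squared-loss variant of direct preference optimization (DPO) (Rafailov et al., 2023; Gao et al., 2024). We keep two ingredients of their analyses: the training loss vanishes under realizability, and Cauchy–Schwarz changes the sampling distribution. Tomihari and Sato (2026) prove sharpening for a different algorithm, which fits samples from the target distribution by maximum likelihood.

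**Coverage in Policy Optimization.** DPO can move probability to responses that its data do not cover (Xu et al., 2024; Song et al., 2024). Our counterexamples adapt this known mechanism to self-reward. Kim et al. (2026) and Huang et al. (2026) study how coverage evolves over repeated updates with external feedback.

**Learning Without Noise.** Our statistical step is the Occam bound for consistent hypotheses (Blumer et al., 1987). Its linear version is in the spirit of the closure algorithm (Helmbold et al., 1990). Both are proved below.

What we add is the comparison in Lemma B.2. It passes directly from exact fits on most pairs to concentration on the mode, and so removes the need for reward estimates.

## 3. Preliminaries

This section recalls the setting of Fu et al. and the bound to be proved.

**Notation and Setup.** Prompts $x\in\mathcal X$ have law $\mu$, and responses lie in a finite set $\mathcal Y$. A model $\pi$ assigns a distribution $\pi(\cdot\mid x)$ to each prompt. Training starts at $\pi_0$ and selects $\pi_1,\dots,\pi_T$ from a fixed class $\Pi$, where $T\ge1$. As in the original proof, the reference models $\pi_0,\dots,\pi_{T-1}$ are strictly positive.

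**Self-Reward and Model Update.** Round $t$ draws $n$ fresh independent triples $(x_i,y_i,y_i')$. Here $x_i\sim\mu$, and $y_i,y_i'$ are independent draws from $\pi_t(\cdot\mid x_i)$. The reward is $\log\pi_t$. For a parameter $\beta>0$, the next model $\pi_{t+1}$ minimizes over $\Pi$ the loss

$$
\mathcal L_t(\pi)=\frac1n\sum_{i=1}^n\left(\beta\log\frac{\pi(y_i\mid x_i)}{\pi_t(y_i\mid x_i)}-\beta\log\frac{\pi(y_i'\mid x_i)}{\pi_t(y_i'\mid x_i)}-\log\frac{\pi_t(y_i\mid x_i)}{\pi_t(y_i'\mid x_i)}\right)^2. \tag{1}
$$

A model that vanishes on a sampled response has infinite loss. The *target* of the round is the KL-regularized optimum

$$
\bar\pi_t(y\mid x)\propto\pi_t(y\mid x)^{\lambda},\qquad \lambda:=1+1/\beta. \tag{2}
$$

This corresponds to weight $\beta$ on the KL term, as in the loss and proofs of Fu et al. (their Eq. (2) prints $\beta^{-1}$).

**Assumption 3.1 (Realizability).** In each round $t<T$, the target $\bar\pi_t$ belongs to $\Pi$.

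**Definition 3.2 (Confidence, Margin and Condition Number).** Let $y_t^*(x)$ be the mode of $\pi_t(\cdot\mid x)$. Let $c,\gamma>0$ satisfy

$$
\pi_t(y_t^*(x)\mid x)\ge c,\qquad \pi_t(y\mid x)\le e^{-\gamma}\,\pi_t(y_t^*(x)\mid x)
$$

for all $x$, all $y\ne y_t^*(x)$ and all $0\le t\le T$. Fu et al. take the largest such constants, and our results hold for any valid choice. The policy condition number is

$$
\kappa_t:=\mathbb E_{x\sim\mu}\left[\frac1{\pi_t(y_t^*(x)\mid x)}\right]\le\frac1c. \tag{3}
$$

**The Guarantee.** For $\delta\in(0,1)$, write

$$
F_T(\delta):=\mathbb P_{x\sim\mu}\big[\pi_T(y_T^*(x)\mid x)\le1-\delta\big].
$$

Theorem 5.3 of Fu et al. assumes realizability and $\beta\lesssim n^{-1/2}$. It asserts that, with probability at least $1-\rho$,

$$
F_T(\delta)\lesssim\frac1{\gamma\delta\sqrt n}\left[\frac1{\sqrt c}+\frac{\sqrt{\kappa_0}}{(1+\sqrt{nc})^{(T-1)/2}}\right], \tag{4}
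$$

up to logarithmic factors in $n$, $\rho$ and $|\Pi|$.

## 4. Fundamental Limitations of Arbitrary Tie-Breaking

Fu et al. write the update as a single-valued $\arg\min$. The loss may, however, have several minimizers, because it sees only probability ratios between sampled responses. To measure how far a model $\nu$ strays from the last sampling distribution, we use the standard concentrability coefficient

$$
C(\nu):=\mathbb E_{x\sim\mu}\sum_{y}\frac{\nu(y\mid x)^2}{\pi_{T-1}(y\mid x)},\qquad C_T:=C(\pi_T). \tag{5}
$$

**Proposition 4.1 (Failure Under Ties).** Let $n\ge16$ and $\beta=n^{-1/2}$. Each of the following occurs for some tie-breaking rule on some instance satisfying Assumption 3.1.

(a) For any given $T$, we have $|\mathcal Y|=3$ and $|\Pi|\le2T+2$. With probability at least $1-nT2^{-\sqrt n}$, we have $c\ge1/2$, $\gamma=\log2$ and $F_T(1/3)=1$.

(b) For any given positive multiple $M$ of $n$, we have $T=1$, $|\mathcal Y|=M+1$, $|\Pi|=3$ and $C_1\le2\kappa_0=4$. With probability at least $1/4$, we have $c=1/2$, $\gamma\ge\log\frac{M}{2\sqrt n}$ and $F_1(n^{-1/2})=1$.

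**Remark 4.2.** The right side of (4) tends to zero in (a) as $n\to\infty$, and in (b) as $M\to\infty$. By (a), a guarantee for arbitrary minimizers needs some control of coverage, whatever the number of rounds. By (b), keeping the factor $1/\gamma$ for very large margins also costs a factor such as $\log|\mathcal Y|$. The original proof uses both (Remark 5.3).

## 5. Finite-Sample Analysis from the Last Round

We first state a bound that holds for every minimizer under realizability alone, and then deduce (4).

**Theorem 5.1 (Finite-Sample Guarantee).** Let $\Pi$ be finite, let Assumption 3.1 hold, and let $\rho\in(0,1)$. With probability at least $1-\rho$, for all $\delta\in(0,1)$,

$$
F_T(\delta)\le\frac1\delta\left[\Big(\sqrt{C_T}+\sqrt{\kappa_{T-1}}\Big)\sqrt{\frac{\log(|\Pi|/\rho)}{n}}+\frac{\beta\sqrt{\kappa_{T-1}}}{\gamma}\right]. \tag{6}
$$

Whenever $\mathcal L_{T-1}$ has a unique minimizer, the first term in the brackets can be omitted.

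**Corollary 5.2 (The Bound of Fu et al.).** Suppose also that $\beta\le b/\sqrt n$. On the event of Theorem 5.1, the following hold.

(a) If $\mathcal L_{T-1}$ has a unique minimizer, then

$$
F_T(\delta)\le\frac{b}{\gamma\delta\sqrt{nc}}. \tag{7}
$$

(b) Put $N:=\max\{1,c^2|\mathcal Y|\}$ and $\ell:=2\log(n^2N)$. If $\pi_T$ is any minimizer with $C_T\le\alpha/c$, then

$$
F_T(\delta)\le\frac{3+b+(1+\sqrt\alpha)\min\{\gamma,\ell\}\sqrt{\log(|\Pi|/\rho)}}{\gamma\delta\sqrt{nc}}. \tag{8}
$$

**Remark 5.3 (Comparison of Hypotheses).** Part (a) proves (4) for a single-valued update. Part (b) asks for no more than the original proof, which relies on the following three conditions.

- *A floor on all probabilities.* Its Lemma C.3 assumes that every response has probability at least $c$ under each $\pi_t$. This alone gives $C_T\le1/c$ and $|\mathcal Y|\le1/c$. Then $\alpha=N=1$, and (8) gives (4) with logarithms in $n,\rho,|\Pi|$ only. We do not need this floor when the next two conditions hold.
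- *Concentrability.* Its Appendix C.5 uses $C_1\le\alpha\kappa_0$ with $\alpha$ constant, and the argument is then repeated in each round. By (3), this gives $C_T\le\alpha/c$. Huang et al. (2025) prove such a bound for the target, but assume it for the other models in $\Pi$.
- *A suppressed logarithm.* Its Appendices C.4–C.5 absorb a factor $\log C_{\rm loss}$ into $\lesssim$. The constant $C_{\rm loss}$, taken from Huang et al. (2025), bounds $\mathbb E_{x\sim\mu,\,y\sim\pi_t}[(\pi_t/\bar\pi_t)^\beta]$. By (2), this expectation equals $|\mathcal Y|\,\mathbb E_x[(\sum_y\pi_t(y\mid x)^\lambda)^\beta]\ge c^{1+\beta}|\mathcal Y|$. Hence $N\le\max\{1,C_{\rm loss}\}$ for $\beta\le1$.

**Remark 5.4 (Why No Recursion Is Needed).** Bounds (7) and (8) contain only the first term of (4). They therefore also give Corollary 5.7 of Fu et al., with no lower bound on $T$. The reason is (3): the constant $c$ already controls every condition number. In particular $\kappa_0\le1/c$, so the second term of (4) never exceeds the first.

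**Remark 5.5 (Proof Sketch for Theorem 5.1).** At each prompt, label a response $y$ by the number $g(y)=\pi_T(y)/\pi_{T-1}(y)^\lambda$.

*Step 1. Most pairs share a label.* The training loss is zero, so both responses of each training pair have the same label. A union bound extends this to most fresh pairs.

*Step 2. Most outputs share the label of the mode.* By Cauchy–Schwarz, a draw from $\pi_{T-1}$ usually shares its label both with a draw from $\pi_T$ and with the mode of $\pi_{T-1}$. Those two then usually agree with each other.

*Step 3. The mode dominates its label.* Among responses with a common label, $\pi_T$ is exactly proportional to $\pi_{T-1}^\lambda$. The margin then leaves little mass for the mode's competitors.

Appendix B gives the complete proof.

## 6. Application to Linear Softmax Models

Finiteness of $\Pi$ enters only in Step 1. For linear softmax models, a dimension count takes its place.

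**Definition 6.1 (Linear Softmax Class).** Given features $\varphi:\mathcal X\times\mathcal Y\to\mathbb R^d$ and a radius $B$, the class $\Pi_{\varphi,B}$ consists of the models $\pi_\theta(y\mid x)\propto\exp\langle\varphi(x,y),\theta\rangle$ with $\|\theta\|_2\le B$.

**Theorem 6.2 (Guarantee for Linear Softmax Models).** Under Assumption 3.1 with $\Pi=\Pi_{\varphi,B}$, the conclusions of Theorem 5.1 and Corollary 5.2 hold with $\log(|\Pi|/\rho)$ replaced by $2(d+\log(1/\rho))$.

**Remark 6.3.** The dimension enters as $\sqrt d$, and $B$ does not appear explicitly. The covering argument of Fu et al. (2026, Theorem 6.2) gives the factor $(d\log\frac{nB}{d\rho})^{3/2}$.

## 7. Conclusion

The finite-sample guarantee for iterative self-rewarding follows from exact fitting in the last round. Earlier rounds affect the bound only through the confidence and margin constants. When the loss has several minimizers, some control of coverage is also needed, and iteration does not supply it.

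---

# Appendix

## Overview

- **Appendix A** describes the scope of the method.
- **Appendix B** proves Theorem 5.1 and Corollary 5.2. It is independent of the other appendices.
- **Appendix C** constructs the examples of Proposition 4.1.
- **Appendix D** proves Theorem 6.2.

## A. Limitation

The proof uses noiseless rewards, exact realizability and exact minimization. All three belong to the setting of Fu et al., and our argument does not cover approximate fits. As in their theorem, the conclusion concerns the model's confidence and says nothing about whether its responses are correct.

## B. Proof of Theorem 5.1 and Corollary 5.2: The Finite-Sample Guarantee

Condition on the history that produced $\pi_{T-1}$, and write

$$
p=\pi_{T-1},\qquad q=\pi_T,\qquad y^*=y_{T-1}^*(x),\qquad\kappa=\kappa_{T-1}.
$$

We suppress the prompt in the notation. Probabilities over responses include the draw $x\sim\mu$, and responses are independent given $x$. For a model $\pi$, define

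$$
g_\pi(y):=\frac{\pi(y)}{p(y)^\lambda},\qquad m(\pi):=\mathbb P_{Y,Y'\sim p}\big[g_\pi(Y)\ne g_\pi(Y')\big].
$$

We will use the inequality $e^{-u}\le1/(eu)$ for $u>0$.

### B.1. From Zero Loss to Agreement on Most Pairs

**Lemma B.1.** With probability at least $1-\rho$, we have $m(q)\le\varepsilon:=\log(|\Pi|/\rho)/n$.

*Proof.* Since $\beta\lambda=\beta+1$, the $i$-th residual in (1) equals $\beta\log g_\pi(y_i)-\beta\log g_\pi(y_i')$. For the target, $g_\pi$ does not depend on $y$, so the loss is zero. By realizability, $q$ also has zero loss.

A fixed $\pi$ with $m(\pi)>\varepsilon$ has zero loss with probability at most $(1-m(\pi))^n\le e^{-n\varepsilon}=\rho/|\Pi|$. A union bound over $\Pi$ finishes the proof. ∎

### B.2. From Agreement to Concentration on the Mode

**Lemma B.2.** We have

$$
\mathbb P_{Y\sim q}[Y\ne y^*]\le\big(\sqrt{C(q)}+\sqrt\kappa\big)\sqrt{m(q)}+\frac{\beta\sqrt\kappa}\gamma,
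$$

where the first term is read as zero if $m(q)=0$.

*Proof.* Write $g=g_q$. We split according to whether $g(Y)=g(y^*)$.

*Step 1: Responses with $g(y)\neq g(y^*)$.* For any model $\nu$, Cauchy–Schwarz gives

$$
\mathbb P_{Y\sim\nu,\,Y'\sim p}\big[g(Y)\ne g(Y')\big]=\mathbb E_{Y,Y'\sim p}\left[\frac{\nu(Y)}{p(Y)}\,\mathbb I\{g(Y)\ne g(Y')\}\right]\le\sqrt{C(\nu)\,m(q)}.
$$

Apply this to $\nu=q$, and to the point mass at $y^*$, for which $C(\nu)=\kappa$. If $g(Y)\ne g(y^*)$, then $g(Y')$ differs from at least one of these two values. Therefore

$$
\mathbb P_{Y\sim q}\big[g(Y)\ne g(y^*)\big]\le\big(\sqrt{C(q)}+\sqrt\kappa\big)\sqrt{m(q)}.
$$

*Step 2: Responses $y\neq y^*$ with $g(y)=g(y^*)$.* For such a response, the margin gives

$$
q(y)=q(y^*)\left(\frac{p(y)}{p(y^*)}\right)^{1+1/\beta}\le e^{-\gamma/\beta}\,\frac{p(y)}{p(y^*)}.
$$

Sum over these $y$ and average over $x$. Their total probability $s$ satisfies $s\le\kappa e^{-\gamma/\beta}$. Since also $s\le1$,

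$$
s\le\sqrt s\le\sqrt\kappa\,e^{-\gamma/(2\beta)}\le\beta\sqrt\kappa/\gamma.
$$

Adding the two cases proves the lemma. ∎

### B.3. Conclusion of the Proof

*Proof of Theorem 5.1.* Let $R:=\mathbb E_x[1-\max_yq(y)]$. Markov's inequality gives $F_T(\delta)\le R/\delta$, and clearly $R\le\mathbb P_{Y\sim q}[Y\ne y^*]$. The two lemmas now yield (6). If the minimizer is unique, then $q$ is the target and $m(q)=0$. ∎

*Proof of Corollary 5.2.* Substituting $\kappa\le1/c$ and $\beta\le b/\sqrt n$ into Theorem 5.1 gives (7). Substituting $C_T\le\alpha/c$ as well gives

$$
F_T(\delta)\le\frac{b+(1+\sqrt\alpha)\,\gamma\sqrt{\log(|\Pi|/\rho)}}{\gamma\delta\sqrt{nc}},
$$

which proves (8) when $\gamma\le\ell$.

If $\gamma>\ell$, then $Ne^{-\gamma/2}\le n^{-2}$, and the margin of $q$ itself gives

$$
R\le|\mathcal Y|e^{-\gamma}\le\frac{Ne^{-\gamma}}{c^2}\le\frac{e^{-\gamma/2}}{(nc)^2}.
$$

Since $R\le1$, it follows that $R\le R^{1/4}\le e^{-\gamma/8}/\sqrt{nc}\le3/(\gamma\sqrt{nc})$. Dividing by $\delta$ proves (8). ∎

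## C. Proof of Proposition 4.1: Failure Under Ties

Both instances have a single prompt, and $\lambda=1+\sqrt n$.

**Part (a): An update that cycles.** Let $\eta=2^{-\sqrt n}$. On $\mathcal Y=\{1,2,3\}$, define

$$
u=\frac{(2,1,\eta)}{3+\eta},\qquad v=\frac{(2,\eta,1)}{3+\eta}.
$$

Let $\Pi$ consist of the normalized powers $u^{\lambda^k}$ and $v^{\lambda^k}$ for $0\le k\le T$, and let $\pi_0=u$. The update moves from $u$ to $v$, or from $v$ to $u$, whenever that move has zero loss. In all other cases it returns the target. Each $\pi_t$ is then a power with index $k\le t$, so Assumption 3.1 holds.

Since $v(2)/v(1)=2^{-\lambda}=(u(2)/u(1))^\lambda$, the move from $u$ to $v$ has zero loss unless response $3$ is sampled. Symmetrically, the move from $v$ to $u$ has zero loss unless response $2$ is sampled. Each draw produces the exceptional response with probability at most $\eta/3$, and there are $2nT$ draws.

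With probability at least $1-nT\eta$, the iterates therefore alternate between $u$ and $v$. Each then has margin $\log2$ and modal probability $2/(3+\eta)\in[1/2,2/3]$, so $F_T(1/3)=1$.

**Part (b): A large margin.** On $\mathcal Y=\{0,\dots,M\}$, let $\pi_0(0)=1/2$ and $\pi_0(y)=1/(2M)$ for $y\ne0$. Put $S=\{1,\dots,M/n\}$, so that $\pi_0(S)=1/(2n)$.

Let $q$ spread mass $n^{-1/2}$ uniformly over $S$, and distribute the rest outside $S$ in proportion to $\pi_0^\lambda$. Take $\Pi=\{\pi_0,\bar\pi_0,q\}$. The update returns $q$ if it has zero loss, and $\bar\pi_0$ otherwise.

The ratio $q/\pi_0$ equals $2\sqrt n$ on $S$ and is at most $2$ elsewhere, so $C(q)\le4$. Also $\bar\pi_0/\pi_0\le2$ everywhere. Thus $C_1\le4=2\kappa_0$ in either case.

With probability $(1-\frac1{2n})^{2n}\ge1/4$, the sample avoids $S$, and then $\pi_1=q$. This model satisfies

$$
\frac12\le\frac{1-n^{-1/2}}{1+M^{1-\lambda}}\le q(0)\le1-n^{-1/2},\qquad q(y)\le\frac{\sqrt n}M\quad(y\ne0).
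$$

Hence $c=1/2$, $\gamma\ge\log\frac M{2\sqrt n}$ and $F_1(n^{-1/2})=1$. ∎

## D. Proof of Theorem 6.2: Linear Softmax Models

It suffices to prove Lemma B.1 with $\varepsilon=2(d+\log(1/\rho))/n$, since the rest of Appendix B does not use finiteness of $\Pi$. We keep the conditioning and notation of that appendix.

**Step 1: Reduction to a span.** Write the target as $\pi_{\bar\theta}$, and put $\xi=\varphi(x,y)-\varphi(x,y')$. Then $g_{\pi_\theta}(y)=g_{\pi_\theta}(y')$ exactly when $\langle\theta-\bar\theta,\xi\rangle=0$.

Let $V_i$ be the span of the first $i$ training differences. Let $w_i$ be the probability that a fresh difference lies outside $V_i$. If $\pi_\theta$ has zero loss, then $\theta-\bar\theta$ is orthogonal to $V_n$. Since $q$ has zero loss, $m(q)\le w_n$.

**Step 2: Counting dimensions.** The sequence $w_i$ is nonincreasing. Given the first $i$ triples, the next one raises the dimension by one with probability $w_i$. Hence $W_i:=e^{-\dim V_i}\,\mathbb I\{w_i>\varepsilon\}$ satisfies

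$$
\mathbb E[W_{i+1}\mid\text{first } i\text{ triples}]\le\big(1-(1-e^{-1})w_i\big)W_i\le e^{-\varepsilon/2}\,W_i.
$$

Since $W_0\le1$ and $\dim V_n\le d$, we conclude that

$$
\mathbb P[w_n>\varepsilon]\le e^d\,\mathbb E[W_n]\le e^{d-n\varepsilon/2}=\rho.\qquad∎
$$
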